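\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\title{Sharp Berry--Esseen rates at almost every level\\ for sample quantiles under association}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For stationary associated sequences with a bounded marginal density, we find the worst possible rate of normal approximation of the sample $p$th quantile at almost every level $p$, among the levels where the marginal law is smooth with positive density. For exponentially decaying covariances the rate is $O(\sqrt{\log n\,\log\log\log n/n})$. It cannot be improved: for the Bernoulli autoregression the error obeys a law of the iterated logarithm at almost every level, with an explicit constant. For covariances $O(k^{-\beta})$ with $\beta>6$, the rate is $O(n^{-(\beta-1)/(2\beta-1)}\log^s n)$ for each $s>1/(2\beta-1)$. We construct one sequence for which the bound with $s=1/(2\beta-1)$ fails at every level.
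\end{abstract}

\section{Introduction}

A family of real random variables is associated, in the sense of Esary et al.\ (1967), when any two square integrable, coordinatewise nondecreasing functions of finitely many of its members have nonnegative covariance. Let $(X_k)_{k\in\mathbb Z}$ be strictly stationary, associated and square integrable, with marginal distribution function $F$. Write $I(A)$ for the indicator of $A$ and, for $0<p<1$,
\[
F_n(x)=\frac1n\sum_{k=1}^nI(X_k\le x),\quad x_p=\inf\{x:F(x)\ge p\},\quad x_{n,p}=\inf\{x:F_n(x)\ge p\}.
\]
We study the Kolmogorov distance $\Delta_n(p)$ between the law of $\sqrt n(x_{n,p}-x_p)$ and its normal limit. Throughout, $F$ has a bounded density, which is positive at $x_p$ and has a bounded derivative near $x_p$.

In this setting Douge (2020) proved that $\Delta_n(p)=O(n^{-1/2}\log^2n)$ for exponentially decaying covariances. For covariances $O(k^{-\beta})$, $\beta>6$, he obtained rates between $n^{-1/6}$ and $n^{-1/3}$. His dependence conditions do not involve $p$. A counterexample tailored to one level would therefore leave open the possibility that every such sequence has the classical rate $n^{-1/2}$ at most levels.

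We show that this is false, and we find the rates that do hold at almost every level. They are $\sqrt{\log n\,\log\log\log n/n}$ in the exponential case and $n^{-(\beta-1)/(2\beta-1)}$, times a power of $\log n$ whose critical value we determine, in the polynomial case. In each case a single sequence shows sharpness at almost all levels simultaneously. The obstruction is the roughness of the asymptotic variance as a function of the level.

For independent observations the rate $n^{-1/2}$ is due to Reiss (1974). Lahiri and Sun (2009) state this rate under mixing conditions together with a nondegeneracy condition on the law of $X_k$ given the other observations. That condition fails for the autoregression below, in which $X_k$ is a function of $X_{k+1}$. Under association, the Bahadur representation of Douge (2022) leads to slower rates than those of Douge (2020), and we know of no earlier result on rates at almost every level. For sums of associated variables, Birkel (1988) obtained $n^{-1/2}\log n$ under exponential decay and Louhichi (2002) obtained $n^{-1/3}$ under polynomial decay. Both errors exceed the quantities we want to measure, so we prove a bound of order $n^{-1/2}$ for sums of indicators.

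Lower bounds caused by a mismatch of variances appear, for sums, in Jirak (2020, 2026). The variance function of our autoregression occurs in the discrepancy theorem of Fukuyama (2008) and resembles Takagi's function. Our analysis of it is modelled on the limit theorems of K\^ono (1987) and Gamkrelidze (1990) for the increments of that function; see Allaart and Kawamura (2011) for a survey.

Section 2 states the two theorems. Section 3 reduces the problem to the increments of the variance function and estimates these increments. Sections 4 and 5 treat exponential and polynomial decay. The results quoted from the literature are collected in the Appendix.

\section{Assumptions and main results}

The conditions are those of Douge (2020).
\begin{enumerate}
\item[(C.1)] $F$ has a bounded density $f$.
\item[(C.2)] $\Cov(X_0,X_k)=O(e^{-ak})$ as $k\to\infty$, for some $a>0$.
\item[(C.3)] $\Cov(X_0,X_k)=O(k^{-\beta})$ as $k\to\infty$, where $\beta>6$.
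\end{enumerate}
Call a level $p\in(0,1)$ \emph{regular} if $F$ has a bounded second derivative near $x_p$ and $f(x_p)=F'(x_p)>0$. For the uniform law on $[0,1]$ all levels are regular. For regular $p$ put
\[
\sigma^2(x_p)=\sum_{k\in\mathbb Z}\Cov\big(I(X_0\le x_p),I(X_k\le x_p)\big),\qquad a_p=\frac{\sigma(x_p)}{f(x_p)},
\]
\[
G_n(t)=P\Big(\frac{\sqrt n(x_{n,p}-x_p)}{a_p}\le t\Big),\qquad \Delta_n(p)=\sup_{t\in\mathbb R}|G_n(t)-\Phi(t)|.
\]
Here $\Phi$ is the distribution function of a standard normal variable $\mathcal N$, whose density is denoted by $\varphi$. ``Almost every'' refers to Lebesgue measure, and constants in $O(\cdot)$ may depend on $p$ and on the law of the sequence.

\begin{theorem}\label{thm1}
{\rm(i)} Under (C.1) and (C.2), for almost every regular $p$,
\[
\Delta_n(p)=O\Big(\sqrt{\frac{\log n\,\log\log\log n}{n}}\Big).
\]
{\rm(ii)} Let $X_k=\sum_{i\ge0}2^{-i-1}\varepsilon_{k-i}$, where the $\varepsilon_k$ are independent and uniform on $\{0,1\}$. This sequence is stationary and associated, has uniform marginals and satisfies (C.2). For almost every $p$,
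\begin{equation}\label{lil}
\limsup_{n\to\infty}\frac{\sqrt n\,\Delta_n(p)}{\sqrt{\log n\,\log\log\log n}}=\frac1e\sqrt{\frac{2}{\pi\log2}}.
\end{equation}
If $p$ is drawn uniformly from $(0,1)$, then
\begin{equation}\label{clt}
\sqrt{\frac{n}{\log n}}\,\Delta_n(p)\longrightarrow\frac{|\mathcal N|}{e\sqrt{\pi\log 2}}\quad\text{in distribution}.
\end{equation}
At the median,
\begin{equation}\label{median}
\Delta_n(1/2)\sim\frac{1}{e\sqrt{2\pi}\,\log 2}\,\frac{\log n}{\sqrt n}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm2}
Let $\beta>6$.

\noindent{\rm(i)} Under (C.1) and (C.3), for almost every regular $p$ and every $s>1/(2\beta-1)$,
\[
\Delta_n(p)=O\big(n^{-(\beta-1)/(2\beta-1)}\log^sn\big).
\]
{\rm(ii)} There is a stationary associated sequence with uniform marginals which satisfies (C.3) and for which, at every $p\in(0,1)$,
\[
\limsup_{n\to\infty}\frac{n^{(\beta-1)/(2\beta-1)}\,\Delta_n(p)}{(\log n)^{1/(2\beta-1)}}=\infty.
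\]
\end{theorem}

The constant in \eqref{lil} does not depend on the level. By \eqref{clt}, the failure of the rate $n^{-1/2}$ is not confined to sparse sample sizes. By \eqref{median}, the exceptional set in Theorem \ref{thm1}(i) can be nonempty. For $\beta=7$ and $\beta=15$, the exponents of Douge (2020) are $1/6$ and $1/3$, while the exponents at almost every level are $6/13$ and $14/29$. We do not determine the worst rate at one prescribed level under (C.3).

\section{Preliminaries}

In this section (C.1) and (C.3) are in force; note that (C.2) implies (C.3). The letters $C$ and $c$ denote positive constants that may change from line to line.

The variables $U_k=F(X_k)$ are associated and uniform on $[0,1]$, and $I(X_k\le x)=I(U_k\le F(x))$ almost surely. By Lemma \ref{A1}, $\Cov(U_0,U_k)\le\|f\|_\infty^2\Cov(X_0,X_k)$. The indicators $I(U_k\le x)$, $k\in\mathbb Z$, $x\in\mathbb R$, form an associated family, to which Lemma \ref{A1} will often be applied. Put
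\[
H_k(x,y)=\Cov\big(I(U_0\le x),I(U_k\le y)\big),\qquad V(x)=\sum_{k\in\mathbb Z}H_k(x,x).
\]
Each $H_k$ is nonnegative, is $1$-Lipschitz in each variable and vanishes outside $[0,1]^2$. Its integral is $\Cov(U_0,U_k)$ by Hoeffding's identity. Also $\sigma^2(x_p)=V(p)\ge p(1-p)$.

The first lemma replaces the inequality of Yu (1993), which has exponent $1/3$. The optimal inequality of this kind is due to Demichev (2014). We include a short proof of the form we need.

\begin{lemma}\label{lem1}
For $0<\kappa<1/2$, $\ \sup_{x,y}H_k(x,y)\le C_\kappa\Cov(U_0,U_k)^\kappa$.
\end{lemma}

\begin{proof}
Let $d=\Cov(U_0,U_k)\le1/12$. If $d=0$, then $H_k=0$. Otherwise fix $x,y$ and put
\[
M(a,b)=\int_0^1\!\!\int_0^1H_k(x+as,y-bt)\,ds\,dt .
\]
For $a,b>0$ we have $0\le M(a,b)\le d/(ab)$ and $M(0,b)\le1/b$. The indicators of $\{x<U_0\le x+as\}$ and $\{y-2bt<U_k\le y-bt\}$ have covariance at least $-2ab$. Integrating in $s,t$ gives
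\[
M(a,b)-M(0,b)-M(a,2b)+M(0,2b)\ge-2ab .
\]
With $a=\sqrt d/b$ this yields $M(0,b)\le M(0,2b)+3\sqrt d$. Start from $H_k(x,y)\le M(0,\sqrt d)+\sqrt d$ and double $b$ until $b\ge1/\sqrt d$. The result is $H_k(x,y)\le\sqrt d\,(2+3\lceil\log_2(1/d)\rceil)$.
\end{proof}

Fix $\alpha=(2\beta+3)/5$. Since $\beta>6$, we have $3<\alpha<\beta/2$, and Lemma \ref{lem1} gives
\begin{equation}\label{decay}
0\le H_k\le C(1+|k|)^{-\alpha}.
\end{equation}
Consequently
\begin{equation}\label{holder}
|V(x)-V(y)|\le C\sum_k\min\{|x-y|,(1+|k|)^{-\alpha}\}\le C|x-y|^{2/3}.
\end{equation}

\begin{lemma}\label{lem2}
Let $0<\eta<1/2$. Uniformly in $u\in[\eta,1-\eta]$ and $x\in\mathbb R$,
\[
P\Big(\sum_{i=1}^n\big(I(U_i\le u)-u\big)\le x\sqrt{nV(u)}\Big)=\Phi(x)+O(n^{-1/2}).
\]
\end{lemma}

The proof uses Stein's method, with the zero bias comparison of Goldstein and Reinert (1997) and with nested neighbourhoods as in Tikhomirov (1980). Association allows us to smooth the test function further each time the neighbourhood grows.

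\begin{proof}
All indices run over $1,\dots,n$. Put $I_i=I(U_i\le u)$, $Y_i=I_i-u$, $S=\sum Y_i$ and $v=ES^2$. By association and \eqref{decay}, $cn\le v\le Cn$ and $|v-nV(u)|\le C$. So we may normalize by $\sqrt v$ in place of $\sqrt{nV(u)}$.

\emph{Step 1: concentration.} Let $\nu=\sum I_i$. For an integer $m$,
\[
I(\nu\ge m)=I(\nu-I_i\ge m)+I_i\,I(\nu=m).
\]
Multiply by $Y_i$, take expectations and sum over $i$. The first term on the right contributes a nonnegative amount, by association. Hence $(1-u)mP(\nu=m)\le E[S\,I(\nu\ge m)]\le\sqrt v$. Use this for $m\ge nu/2$, and Chebyshev's inequality for smaller $m$. We get $P(\nu=m)\le C/\sqrt n$, so
\begin{equation}\label{conc}
P(|S-z|\le W)\le CW/\sqrt n,\qquad z\in\mathbb R,\ W\ge1.
\end{equation}

\emph{Step 2: reduction.} Put
\[
\mathcal D(g)=E[Sg(S)]-vEg'(S),\qquad \delta=\sup_z\big|E[S(S-z)_+]-vP(S>z)\big|<\infty .
\]
If $g'$ is left continuous and of bounded variation, then $g'(x)=g'(-\infty)+\int I(x>z)\,dg'(z)$. Since $\mathcal D$ vanishes on affine functions,
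\begin{equation}\label{TV}
|\mathcal D(g)|\le\delta\,\mathrm{TV}(g'),
\end{equation}
where TV denotes total variation. By Lemma \ref{A2}(a), $|P(S\le x\sqrt v)-\Phi(x)|\le2\delta/v$. It remains to show that $\delta\le C\sqrt n$.

\emph{Step 3: telescoping.} Fix $z$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Let $\rho=(\alpha+1)/2>2$, and let $\lambda\ge1$ be a constant chosen later. For $l=1,2,4,\dots$ put $W_l=\lambda l^\rho$ and $g_l(x)=\chi((x-z)/W_l)$, and let $\hat g_l$ be a primitive of $g_l$. Let
\[
A_i(r)=\sum_{j:\,|j-i|\le r-1}Y_j,
\]
so that $A_i(1/2)=0$ and $A_i(r)=S$ for $r\ge n$. The functions $\hat g_1-(\cdot-z)_+$ and $\hat g_{2l}-\hat g_l$ are nondecreasing. By association,
\[
E[Y_i(S-z)_+]\le E[Y_i\hat g_1(S)],\qquad E[Y_i\hat g_l(S-A_i(l))]\le E[Y_i\hat g_{2l}(S-A_i(l))].
\]
Therefore
\begin{equation}\label{tele}
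E[S(S-z)_+]\le\sum_l\Sigma_l,\qquad \Sigma_l=\sum_iE\Big[Y_i\big\{\hat g_l(S-A_i(l/2))-\hat g_l(S-A_i(l))\big\}\Big].
\end{equation}
If $\chi$ is replaced by $\chi(\cdot-1)$, these inequalities are reversed. The next step applies to both choices.

\emph{Step 4: one scale.} Fix $l$ and drop it from $g_l$ and $W_l$. Write
\[
A_i=A_i(l/2),\quad A_i'=A_i(l),\quad A_i''=A_i(2l),\quad B_i=A_i'-A_i,\quad e_l=\sqrt n\,l^{2-\rho},
\]
and let $A_i^*$ stand for any one of $A_i,A_i',A_i''$. The constants in this step do not depend on $z$, $l$ or $\lambda$. By \eqref{conc}, $0\le Eg'(S)\le C/\sqrt n$. We use three estimates.
\begin{enumerate}
\item[(a)] Suppose $\Psi(Y_1,\dots,Y_n)$ has Lipschitz constant $O(l^2)$ in each coordinate on $[-1,1]^n$. Then $\Var\Psi\le Cnl^4$ by Lemma \ref{A1}. As $|g'|\le C/W$, it follows that $E[\Psi g'(S)]=E\Psi\,Eg'(S)+O(e_l)$.
\item[(b)] If $\{i,j,k\}$ has diameter $d$, one of its extreme points is at distance at least $d/2$ from the other two. So $|EY_iY_jY_k|\le C(1+d)^{-\alpha}$ by Lemma \ref{A1}. Hence $|E[Y_iB_iA_i^*]|\le Cl^{2-\alpha}$.
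\item[(c)] We have $|A_i^*|\le4l\le4W$ and $E(A_i^*)^2\le Cl$. By \eqref{conc} and the variance bound in (a),
\[
\frac{l}{W^2}E\Big[I(|S-z|\le5W)\sum_i(A_i^*)^2\Big]\le\frac{Cl}{W^2}\Big(nl\frac{W}{\sqrt n}+l^2\sqrt n\Big)\le Ce_l .
\]
Since $|g''(x)|\le CW^{-2}I(|x-z|\le W)$, this bounds both Taylor remainders below.
\end{enumerate}
Expanding $\hat g_l$ at $S$ gives
\[
\Sigma_l=\sum_iE[Y_iB_ig(S)]-\frac12\sum_iE[Y_iB_i(A_i+A_i')g'(S)]+O(e_l).
\]
The second sum is $O(e_l)$ by (a) and (b). Put $v_l=\sum_iEY_iB_i$ and $Z_i=Y_iB_i-EY_iB_i$. Then $\sum_lv_l=v$ and $0\le v_l\le Cnl^{1-\alpha}$. Also $|Eg(S)-P(S>z)|\le CW/\sqrt n$ and $1-\alpha+\rho=2-\rho$. Thus
\begin{equation}\label{scale}
\Sigma_l=v_lP(S>z)+\sum_iE[Z_ig(S)]+O(\lambda e_l).
\end{equation}

Let $n_i\le l$ be the number of $j$ such that $Y_i$ occurs in $B_j$, and put $L_i=(4l-n_i)Y_i+B_i$. Then $\sum_iL_i=4lS$. For either sign, $M_i=L_i\pm Z_i$ is a centered nondecreasing function of $(Y_1,\dots,Y_n)\in[-1,1]^n$, and $|M_i|\le Cl$. Use association, Taylor's formula and (a) with $\Psi=\sum_iM_iA_i''$:
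\[
0\le\sum_iE[M_ig(S-A_i'')]=\sum_iE[M_ig(S)]-\sum_iE[M_iA_i'']\,Eg'(S)+O(e_l).
\]
The coefficients of $L_i$ sum to at most $5l$, and its indices are at distance more than $l$ from those of $S-A_i''$. Together with (b), this gives $E[M_iA_i'']=E[L_iS]+O(l^{2-\alpha})$. Hence
\[
0\le4l\,\mathcal D(g)\pm\sum_iE[Z_ig(S)]+O(e_l).
\]
By \eqref{TV}, $|\mathcal D(g)|\le C\delta/W$. So $|\sum_iE[Z_ig(S)]|\le C\lambda^{-1}l^{1-\rho}\delta+Ce_l$.

Insert this in \eqref{scale} and sum over $l$. By \eqref{tele} and its reverse, $\delta\le C\lambda\sqrt n+C\delta/\lambda$. A sufficiently large $\lambda$ gives $\delta\le C\sqrt n$.
\end{proof}

\begin{lemma}\label{lem3}
For every regular $p$,
\[
\Delta_n(p)=\frac1{2V(p)}\sup_{|t|\le\log n}|t|\varphi(t)\,\Big|V\big(p+t\sqrt{V(p)/n}\big)-V(p)\Big|+O(n^{-1/2}).
\]
In particular, let $\omega(h)>0$ be increasing and $\omega(h)/h$ decreasing for small $h>0$. If $|V(u)-V(p)|=O(\omega(|u-p|))$ as $u\to p$, then $\Delta_n(p)=O(\omega(n^{-1/2}))$.
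\end{lemma}

\begin{proof}
Let $|t|\le\log n$, $x=x_p+ta_p/\sqrt n$ and $u=F(x)=p+t\sqrt{V(p)/n}+O(t^2/n)$. Since $G_n(t)=P(F_n(x)\ge p)$, Lemma \ref{lem2} gives
\[
G_n(t)=\Phi\Big(\frac{\sqrt n(u-p)}{\sqrt{V(u)}}\Big)+O(n^{-1/2}).
\]
By \eqref{holder}, $(V(u)-V(p))^2=O(|t|/\sqrt n)$. The argument of $\Phi$ is therefore $t(1+\epsilon)$, where
\[
\epsilon=-\frac{V(u)-V(p)}{2V(p)}+O(|t|/\sqrt n),\qquad \epsilon^2=O(|t|/\sqrt n).
\]
Now $\Phi(t(1+\epsilon))=\Phi(t)+t\varphi(t)\epsilon+O(\epsilon^2|t|^3e^{-t^2/8})$. So, uniformly in $|t|\le\log n$,
\[
G_n(t)-\Phi(t)=-\frac{t\varphi(t)}{2V(p)}\big(V(u)-V(p)\big)+O(n^{-1/2}).
\]
By \eqref{holder}, replacing $u$ by $p+t\sqrt{V(p)/n}$ changes the right side by $O(n^{-2/3})$. At $t=\pm\log n$ the right side is $O(n^{-1/2})$. By monotonicity, $G_n(t)-\Phi(t)=O(n^{-1/2})$ for $|t|>\log n$ as well. The last assertion follows from $\omega(rh)\le(1+r)\omega(h)$, valid when $h$ and $rh$ are small.
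\end{proof}

We now estimate the increments of $V$. For $j\ge0$ write $K=2^j$ and
\[
S_j(x)=\sum_{K\le|k|<2K}\big(I(U_k\le x)-P(U_k\le x)\big),\qquad w_{j,b}=b^{1/3}\sqrt{K\log(j+2)}.
\]

\begin{lemma}\label{lem4}
There are $A,C,\epsilon>0$ such that, for $j\ge0$, $0<b\le1$ and $|x-y|\le5b$,
\[
E\big(|S_j(x)-S_j(y)|-Aw_{j,b}\big)_+\le Cw_{j,b}\,b^\epsilon(j+2)^{-2}.
\]
\end{lemma}

\begin{proof}
Write $Z=S_j(x)-S_j(y)=\sum_kZ_k$, where $|Z_k|\le1$, and $v=EZ^2$. We may assume $v>0$. Since $|EZ_iZ_k|\le C\min\{b,(1+|i-k|)^{-\alpha}\}$, we have $v\le CKb^{1-1/\alpha}$. We claim that, for $1$-Lipschitz $\psi$,
\begin{equation}\label{W1}
|E\psi(Z)-E\psi(\sqrt v\,\mathcal N)|\le C\min\{\sqrt v,K^{9/20}\}.
\end{equation}
The bound $2\sqrt v$ is trivial, so let $v\ge K^{9/10}$. By Lemma \ref{A2}(b), the left side equals $|E[Zg(Z)]-vEg'(Z)|$ for some $g$ with $|g'|\le v^{-1/2}$ and $|g''|\le2/v$. Let $L=K^{1/6}$, and let $A_k$ be the sum of the terms $Z_i$ of $Z$ with $|i-k|\le L$. Then $EA_k^2\le CL$, and
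\[
E[Zg(Z)]=\sum_kE[Z_kg(Z-A_k)]+E\Big[g'(Z)\sum_kZ_kA_k\Big]+O(KL/v).
\]
By Lemma \ref{A1} and \eqref{decay}, the first sum is $O(KL^{-2}v^{-1/2})$, while $\sum_kZ_kA_k$ has mean $v+O(KL^{-2})$ and variance $O(KL^2)$. The total error is $O(K^{2/3}v^{-1/2}+K^{7/6}/v)$, which proves \eqref{W1}.

For $\tau>0$ and $0<\theta<1$, \eqref{W1} gives
\[
E(|Z|-\tau)_+\le\sqrt v\,e^{-\tau^2/(2v)}+Cv^{(1-\theta)/2}K^{9\theta/20}.
\]
Take $\tau=Aw_{j,b}$, with $A$ so large that $e^{-\tau^2/(2v)}\le(j+2)^{-2}$. Since $\alpha>3$, we can choose $\theta$ so that $\epsilon=(1-\theta)(1-1/\alpha)/2-1/3>0$. The right side is then at most $C\sqrt K\,b^{1/3+\epsilon}\big((j+2)^{-2}+K^{-\theta/20}\big)$.
\end{proof}

Put
\[
T_j(x,y)=\sum_{K\le|k|<2K}H_k(x,y),\qquad V_j(x)=T_j(x,x),\qquad \Lambda_j(x)=\int_0^1T_j(x,y)\,dy.
\]
Then $V(x)=x(1-x)+\sum_{j\ge0}V_j(x)$ on $[0,1]$. The obvious Lipschitz bound for $V_j$ is of order $K$. The next lemma reduces it to nearly $\sqrt K$ at almost every level.

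\begin{lemma}\label{lem5}
For almost every $p\in(0,1)$ there is $C_p<\infty$ such that, for all $j\ge0$, $u\in(0,1)$ with $|u-p|\le1/K$, and $b\in\{1,\frac12,\frac14,\dots,\frac1K\}$,
\begin{align}
|V_j(u)-V_j(p)|&\le C_p|u-p|\,w_{j,1},\label{incA}\\
|V_j(u)-V_j(p)|&\le C_p|u-p|\,w_{j,b}+2b^{-1}\max\{\Lambda_j(u),\Lambda_j(p)\}.\label{incB}
\end{align}
\end{lemma}

\begin{proof}
Let $\bar U=\lceil KU_0\rceil/K$ and define
\begin{align*}
D_j&=2+\max_{|i|\le2}|S_j(\bar U+i/K)|,\\
D_{j,b}&=2+\max_{|i|,|i'|\le2}\frac1b\int_0^b\big|S_j(\bar U+i/K)-S_j(\bar U+i'/K+s)\big|\,ds,
\end{align*}
where $i,i'$ are integers. Let $\Xi$ be the supremum of all the ratios $D_j/w_{j,1}$ and $D_{j,b}/w_{j,b}$. We first show that $E\Xi<\infty$.

For each of the $K$ values $r/K$ of $\bar U$, the variable $I(\bar U=r/K)$ is a difference of two indicators $I(U_0\le\cdot)$. By Lemma \ref{A1}, its covariance with $(|S_j(x)-S_j(y)|-Aw_{j,b})_+$ is $O(K^{1-\alpha})$, uniformly in $x,y$. Summing over $r$ and using Jensen's inequality and Lemma \ref{lem4}, we get
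\[
E(D_{j,b}-2-Aw_{j,b})_+\le Cw_{j,b}\,b^\epsilon(j+2)^{-2}+CK^{2-\alpha}.
\]
Since $S_j(0)=0$, the same bound with $b=1$ holds for $D_j$. After division by $w_{j,b}\ge\sqrt{\log2}$, these bounds are summable over $j$ and the $j+1$ values of $b$. Hence $E\Xi<\infty$.

Apply Lemma \ref{A4} to the measure $J\mapsto E[\Xi\,I(U_0\in J)]$. For almost every $p$,
\begin{equation}\label{HL}
E[\Xi\,I(|U_0-p|\le h)]\le C_ph\quad\text{for all }h>0.
\end{equation}
Let $J$ be the interval between $p$ and $u$. The function $T_j(x,y)=E[I(U_0\le x)S_j(y)]$ is symmetric by stationarity, so
\begin{equation}\label{ident}
|V_j(u)-V_j(p)|=\big|E\big[I(U_0\in J)(S_j(u)+S_j(p))\big]\big|.
\end{equation}
If $x^-\le x\le x^+$ and $x^\pm$ are neighbouring points of $K^{-1}\mathbb Z$, then $S_j(x^-)-2\le S_j(x)\le S_j(x^+)+2$. Put $\bar S=b^{-1}\int_0^bS_j(\lceil Kp\rceil/K+s)\,ds$. On $\{U_0\in J\}$ it follows that
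\[
|S_j(x)|\le D_j,\qquad |S_j(x)-\bar S|\le D_{j,b},\qquad x\in\{p,u\}.
\]
The first inequality, with \eqref{HL} and \eqref{ident}, gives \eqref{incA}. The second gives \eqref{incB}, because $T_j\ge0$ implies $|E[I(U_0\in J)\bar S]|\le b^{-1}\max\{\Lambda_j(u),\Lambda_j(p)\}$.
\end{proof}

\section{Proof of Theorem \ref{thm1}}

\noindent\textbf{Part (i).} Let $p$ be regular and as in Lemma \ref{lem5}. Let $h=|u-p|$ be small and $K_0=(3/a)\log(1/h)$. By Lemma \ref{lem1}, $H_k\le Ce^{-a|k|/3}$, so $0\le\sum_{2^j>K_0}V_j\le Ch$. For $2^j\le K_0$ we use \eqref{incA}. This gives
\[
|V(u)-V(p)|\le C_ph\sqrt{K_0\log\log K_0}\le C_ph\sqrt{\log(1/h)\log\log\log(1/h)},
\]
and Lemma \ref{lem3} applies.

\medskip
\noindent\textbf{Part (ii).} The $X_k$ are nondecreasing functions of independent variables, hence associated. They are uniform, and $\Cov(X_0,X_k)=2^{-k}/12$. With $\{\cdot\}$ denoting the fractional part, $X_0=\{2^kX_k\}$ almost surely. Counting the dyadic intervals of length $2^{-k}$ to the left of $x$, we find
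\[
H_k(x,x)=2^{-k}\big(\min(\{2^kx\},x)-x\{2^kx\}\big),\qquad k\ge1,\ 0<x<1.
\]
This function is Lipschitz and at most $2^{-k}$. Its derivative is $I(\{2^kx\}<x)-x+O(2^{-k})$ outside a finite set. So, for every $N$ and all $p,p+h\in(0,1)$,
\begin{equation}\label{takagi}
V(p+h)-V(p)=2\int_p^{p+h}R_N(x)\,dx+O(|h|+2^{-N}),
\end{equation}
where
\[
R_N(x)=\sum_{k=1}^N\big(I(\{2^kx\}<x)-x\big).
\]
Take $N=\lfloor\frac12\log_2n\rfloor$. The increments in Lemma \ref{lem3} then satisfy $|h|\le CN2^{-N}$.

The function $I(\{2^kx\}<x)$ is locally constant outside $2^{-k}\mathbb Z\cup(2^k-1)^{-1}\mathbb Z$. By the Borel--Cantelli lemma, almost every $p$ is at distance at least $c_pk^{-2}2^{-k}$ from this set for all $k$. For such $p$ and large $N$, the indicators with $k\le N-4\log_2N$ are constant on $|x-p|\le CN2^{-N}$. Thus $R_N(x)=R_N(p)+O(\log N)$ there. Since $\max_tt^2\varphi(t)=e^{-1}\sqrt{2/\pi}$, Lemma \ref{lem3} and \eqref{takagi} give, for almost every $p$,
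\begin{equation}\label{walk}
\sqrt n\,\Delta_n(p)=\frac1e\sqrt{\frac2\pi}\,\frac{|R_N(p)|}{\sqrt{V(p)}}+O(\log\log n).
\end{equation}

At the median, $V(1/2)=1/4$. If $0<|x-1/2|\le CN2^{-N}$, the indicators with $k\le N-4\log_2N$ all equal $I(x>1/2)$. Hence $V(1/2+h)-V(1/2)=|h|N+O(|h|\log N+2^{-N})$, and Lemma \ref{lem3} gives \eqref{median}.

As $n$ varies, $N$ takes all large integer values, and $2N\sim\log n/\log2$. So \eqref{lil} and \eqref{clt} follow from \eqref{walk} once we show that, for uniform $p$,
\begin{equation}\label{goal}
\frac{R_N(p)}{\sqrt{NV(p)}}\to\mathcal N\ \text{ in distribution},\qquad
\Theta:=\limsup_{N\to\infty}\frac{|R_N(p)|}{\sqrt{2V(p)N\log\log N}}=1\ \text{ a.s.}
\end{equation}
The point $p$ is both the start of the orbit and the threshold. We separate these roles by conditioning on its first digits.

Let $\mathcal F_r$ be generated by the first $r$ binary digits of $p$, and let $p_r=2^{-r}\lfloor2^rp\rfloor$. The sequence $(\{2^{r+k}p\})_{k\ge0}$ is independent of $\mathcal F_r$ and has the law of $(X_{-k})_{k\ge0}$. Therefore Lemmas \ref{lem2} and \ref{A3} apply, conditionally on $\mathcal F_r$, to
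\[
S(r,N;y)=\sum_{r<k\le N}\big(I(\{2^kp\}<y)-y\big)
\]
whenever $y$ is $\mathcal F_r$-measurable. For $k>r$, the event $p_r\le\{2^kp\}<p_r+2^{-r}$ has probability $2^{-r}$. Hence
\begin{equation}\label{freeze}
E\max_{r\le N\le M}|R_N(p)-S(r,N;p_r)|\le r+2M2^{-r}.
\end{equation}
Taking $M=N$ and $r=\lceil\log_2N\rceil$, and using the continuity of $V$, we obtain the first half of \eqref{goal}.

For the second half, fix $\theta>1$ and put $N_i=\lfloor\theta^i\rfloor$, $r_i=i^2$ and $q_i=p_{r_i}$, for $i$ large. By \eqref{freeze}, Markov's inequality and the Borel--Cantelli lemma,
\begin{equation}\label{freeze2}
\max_{r_i\le N\le N_i}|R_N(p)-S(r_i,N;q_i)|=O(i^4)\quad\text{a.s.}
\end{equation}
Fix $\eta>0$. The conditional bounds below hold on the event $q_i\in[\eta,1-\eta]$. This suffices, because $q_i\to p$ and $\eta$ is arbitrary. By Lemmas \ref{A3} and \ref{lem2},
\[
P\Big(\max_{r_i\le N\le N_i}|S(r_i,N;q_i)|\ge\theta\sqrt{2V(q_i)N_i\log i}\ \Big|\ \mathcal F_{r_i}\Big)\le Ci^{-\theta}+CN_i^{-1/2}.
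\]
The right side is summable, so $\Theta\le\theta^{3/2}$ almost surely. Letting $\theta\downarrow1$ gives $\Theta\le1$.

Next let $d_i=N_i-r_i-N_{i-1}$ and
\[
E_i=\Big\{|S(N_{i-1},N_i-r_i;q_i)|\ge\sqrt{2V(q_i)d_i\log i}\Big\}.
\]
The indicator $I(\{2^kp\}<q_i)$ depends only on $q_i$ and the digits $k+1,\dots,k+r_i$. Thus $E_i\in\mathcal F_{N_i}$. By Lemma \ref{lem2}, $P(E_i\mid\mathcal F_{N_{i-1}})\ge c/(i\sqrt{\log i})$ for large $i$. By L\'evy's conditional Borel--Cantelli lemma, infinitely many $E_i$ occur almost surely. By \eqref{freeze2}, the sum in $E_i$ is $R_{N_i}(p)-R_{N_{i-1}}(p)+O(i^4)$. Using $\Theta\le1$ to bound $R_{N_{i-1}}$, we get $\Theta\ge\sqrt{1-1/\theta}-\theta^{-1/2}$. Letting $\theta\to\infty$ proves \eqref{goal}. \qed

\section{Proof of Theorem \ref{thm2}}

\noindent\textbf{Part (i).} We first bound $\Lambda_j$ by its local averages. We have $\Lambda_j(x)=\Cov(I(U_0\le x),Z)$, where $Z=\sum_{K\le|k|<2K}(1/2-U_k)$ and $E|Z|\le C\sqrt K$. Split $\Lambda_j=\Lambda^++\Lambda^-$ according to $Z=\max(Z,0)+\min(Z,0)$. Both parts are nonnegative by association. For $y>0$, the signs of $\max(Z,0)$ and $\min(Z,0)$ give
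\[
\Lambda^+(x)\le\Lambda^+(x+y)+yE|Z|,\qquad \Lambda^-(x)\le\Lambda^-(x-y)+yE|Z|.
\]
Averaging over $0<y<d$, we obtain
\begin{equation}\label{local}
\Lambda_j(x)\le\frac1d\int_{x-d}^{x+d}\Lambda_j+Cd\sqrt K,\qquad d>0.
\end{equation}

Fix $r>1$. By Hoeffding's identity and (C.3), $\int\Lambda_j\le CK^{1-\beta}$. So $\sum_j(j+1)^{-r}2^{j(\beta-1)}\Lambda_j$ is integrable. By Lemma \ref{A4} and \eqref{local}, for almost every $p$,
\begin{equation}\label{Lam}
\Lambda_j(x)\le C_p\frac hd(j+1)^rK^{1-\beta}+Cd\sqrt K,\qquad |x-p|\le h,\ \ 0<d\le h,\ \ j\ge0.
\end{equation}

Let $p$ satisfy \eqref{Lam} and Lemma \ref{lem5}, and let $h=|u-p|$ be small. Put $\ell=\log(1/h)$ and $K_0=(\ell^r/h)^{2/(2\beta-1)}$. Then
\[
\ell^rK_0^{1-\beta}=h\sqrt{K_0},\qquad K_0^{5/2}\le1/h .
\]
We sum $|V_j(u)-V_j(p)|$ over three ranges of $K=2^j$.

For $K\le K_0$, the sum is at most $C_ph\sqrt{K_0\log\ell}$ by \eqref{incA}.

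For $K>K_0^{5/2}$, it is at most $CK_0^{5(1-\alpha)/2}=CK_0^{1-\beta}$ by \eqref{decay}.

In the remaining range $K=\lambda K_0$ with $1<\lambda\le K_0^{3/2}$, so that $\lambda^{5/3}\le K$. Apply \eqref{incB} with the dyadic $b\in[\lambda^{-5/3},2\lambda^{-5/3})$, and \eqref{Lam} with $d=h\lambda^{-3}$. Since $j+1\le C\ell$,
\[
|V_j(u)-V_j(p)|\le C_ph\sqrt{K_0}\,\big(\lambda^{-1/18}\sqrt{\log\ell}+\lambda^{17/3-\beta}+\lambda^{-5/6}\big).
\]
All three exponents are negative, and $\lambda$ runs through a geometric progression.

Altogether,
\[
|V(u)-V(p)|\le C_ph\sqrt{K_0\log\ell}=C_p\,h^{(2\beta-2)/(2\beta-1)}\,\ell^{\,r/(2\beta-1)}\sqrt{\log\ell}.
\]
Part (i) follows from Lemma \ref{lem3} by letting $r$ decrease to $1$ along a sequence.

\medskip
\noindent\textbf{Part (ii).} We let a fine digit of each observation record a normalized sum of the previous $2^j$ innovations. This adds little covariance, but gives $V$ a sawtooth whose slope is proportional to $2^{j/2}$. Different values of $j$ act on different intervals of levels, and these intervals cover $[0,1]$ infinitely often.

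\emph{Step 1: the sawtooth functions.} Put $\gamma=1/(2\beta-1)$ and $M_0=0$. For $i=1,2,\dots$ we choose a block of integers $\mathcal B_i=\{m_i,\dots,M_i\}$ and numbers $h_j>0$, $j\in\mathcal B_i$. First take $m_i$ so large that
\begin{equation}\label{blocks}
m_i\ge4^{i/\gamma}+1,\qquad 2^{m_i/2}\ge4^i2^{M_{i-1}},\qquad \sum_{j\ge m_i}j^22^{-5j}\le\min_{j\in\mathcal B_{i-1}}h_j,
\end{equation}
omitting the last condition for $i=1$. Then take $M_i$ such that $s_i=\sum_{j\in\mathcal B_i}1/j$ lies in $[4^{i/\gamma},4^{i/\gamma}+1]$. Divide $[0,1]$ into consecutive intervals $J_j$, $j\in\mathcal B_i$, of lengths $\ell_j=1/(js_i)\ge j^{-2}$. Divide $J_j$ into $\lceil\ell_j^22^{j(\beta-1/2)}\rceil$ equal cells, and let $h_j$ be their length. As $\ell_j^22^{j(\beta-1/2)}\ge1$,
\begin{equation}\label{hj}
\tfrac12\le h_j\ell_j2^{j(\beta-1/2)}\le1,\qquad h_j2^{j/2}\le j^22^{-5j}.
\end{equation}
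On $J_j$, let $\psi_j$ be $2^{-i-1}$ times the distance to the nearest cell endpoint, and let $\psi_j=0$ elsewhere. From now on, sums over $j$ run over $\bigcup_i\mathcal B_i$. We have $\psi_j(0)=\psi_j(1)=0$, $\sum_j|\psi_j'|\le1/2$ almost everywhere, and $\sum_j2^{j/2}\psi_j\le1$.

\emph{Step 2: the sequence.} Let $(\xi_k)_{k\in\mathbb Z}$ be independent standard normal variables, and set
\[
\zeta_{k,j}=\tanh\Big(2^{-j/2}\sum_{l=1}^{2^j}\xi_{k-l}\Big),\qquad Q_k(x)=x-\sum_j\psi_j(x)\zeta_{k,j}.
\]
Then $Q_k$ is an increasing homeomorphism of $[0,1]$, with $x/2\le Q_k(x)\le(1+x)/2$. Define
\[
X_k=Q_k^{-1}(\Phi(\xi_k)).
\]
This sequence is stationary. Each $X_k$ is nondecreasing in every $\xi_l$, so the sequence is associated. Moreover $P(X_k\le x\mid\xi_l,\ l<k)=Q_k(x)$ and $E\zeta_{k,j}=0$, so $X_k$ is uniform. The same conditioning gives, for $k\ge1$,
\begin{equation}\label{Hk}
H_k(x,y)=\sum_j\psi_j(y)\kappa_{k,j}(x),\qquad \kappa_{k,j}(x)=\Cov\big(I(X_0>x),\zeta_{k,j}\big)\ge0.
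\end{equation}

\emph{Step 3: covariances.} If $k>2^j$, then $\kappa_{k,j}=0$ by independence. Let $1\le k\le2^j$. Since $z-\tanh z$ is nondecreasing, association gives
\begin{equation}\label{kup}
\kappa_{k,j}(x)\le2^{-j/2}\sum_{l\ge0}\Cov\big(I(X_0>x),\xi_{-l}\big)\le2^{-j/2}\Big(1+\sum_{j'}2^{j'/2}\psi_{j'}(x)\Big)\le2\cdot2^{-j/2}.
\end{equation}
In the middle step, the term $l=0$ is at most $1$. For $l\ge1$ the covariance equals $\sum_{j'}\psi_{j'}(x)\Cov(\zeta_{0,j'},\xi_{-l})$, and $\Cov(\zeta_{0,j'},\xi_{-l})\le2^{-j'/2}I(l\le2^{j'})$. Integrating \eqref{Hk} and using \eqref{hj}, we obtain (C.3):
\[
\Cov(X_0,X_k)\le2\sum_{2^j\ge k}2^{-j/2}h_j\ell_j\le2\sum_{2^j\ge k}2^{-j\beta}\le4k^{-\beta}.
\]

For a lower bound on $\kappa_{k,j}$, let $x\in[\eta,1-\eta]$ and condition on $(\xi_l)_{l\ne0}$. The two conditional means are nondecreasing functions of these variables, so their covariance is nonnegative. The conditional covariance is that of $I(\xi_0>t_0)$ and $\tanh(z+2^{-j/2}\xi_0)$. Here $t_0=\Phi^{-1}(Q_0(x))$ is bounded in terms of $\eta$, and $z$ is centered normal with variance at most $1$. This covariance equals
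\[
2^{-j/2}\int_{\mathbb R}\frac{\Phi(\min(t_0,y))\,\big(1-\Phi(\max(t_0,y))\big)}{\cosh^2(z+2^{-j/2}y)}\,dy .
\]
Keeping only $|y|\le1$ and the event $|z|\le1$, we get $\kappa_{k,j}(x)\ge c_\eta2^{-j/2}$.

Put $\Gamma_j=\sum_{k=1}^{2^j}\kappa_{k,j}$. By \eqref{Hk} and \eqref{kup},
\begin{equation}\label{Vex}
V(x)=x(1-x)+2\sum_j\psi_j(x)\Gamma_j(x),\qquad 0\le\Gamma_j\le2\cdot2^{j/2},
\end{equation}
and $\Gamma_j\ge c_\eta2^{j/2}$ on $[\eta,1-\eta]$. Each $\kappa_{k,j}$ is $1$-Lipschitz, because $\zeta_{k,j}$ is centered and bounded by $1$. Hence $\psi_j\Gamma_j$ has Lipschitz constant at most $2^{j+1}$.

\emph{Step 4: the lower bound.} Fix any $p\in(0,1)$ and let $i$ be large. Choose $j\in\mathcal B_i$ and a closed cell of $J_j$ containing $p$. Let $y_0$ be its left endpoint and $y_1$ its midpoint. We compare the terms of \eqref{Vex} at these two points.

The term $x(1-x)$ and the terms from earlier blocks together have Lipschitz constant at most $2^{M_{i-1}+3}$. The terms from later blocks have a sum between $0$ and $h_j$, by \eqref{blocks} and \eqref{hj}. Within $\mathcal B_i$, only $\psi_j$ is nonzero on the cell, with $\psi_j(y_0)=0$ and $\psi_j(y_1)=2^{-i-2}h_j$. Therefore
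\[
V(y_1)-V(y_0)\ge h_j\big(c2^{-i}2^{j/2}-2^{M_{i-1}+3}-1\big)\ge c\,2^{-i}h_j2^{j/2},
\]
where the last step uses the second condition in \eqref{blocks}.

By \eqref{hj}, $2^{j/2}\ge(js_i/(2h_j))^\gamma$ and $\log(1/h_j)\le\beta j$. Also $s_i^\gamma\ge4^i$. Put $\omega(h)=h^{1-\gamma}\log^\gamma(1/h)$. Then one of the points $y_0,y_1$, call it $u_i$, satisfies $0<|u_i-p|\le h_j$ and
\[
|V(u_i)-V(p)|\ge c\,2^i\omega(h_j)\ge c\,2^i\omega(|u_i-p|).
\]
Take $n_i=\lceil V(p)/(u_i-p)^2\rceil$, which tends to infinity. Then $u_i=p+t\sqrt{V(p)/n_i}$ with $1\le|t|\le2$. Lemma \ref{lem3} gives
\[
\Delta_{n_i}(p)\ge c\,2^i\,n_i^{-(1-\gamma)/2}\log^\gamma n_i-Cn_i^{-1/2}.
\]
Since $(1-\gamma)/2=(\beta-1)/(2\beta-1)$, part (ii) follows. \qed

\appendix
\section{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}

\begin{lemma}[Bulinski and Shashkin (2007), Theorem 1.5.3]\label{A1}
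Let $Y=(Y_1,\dots,Y_m)$ be associated and square integrable, with coordinates in a closed interval $J$. If $g,h$ are Lipschitz on $J^m$, and $\Lip_i$ denotes the Lipschitz constant in the $i$th coordinate, then
\[
|\Cov(g(Y),h(Y))|\le\sum_{i,j}\Lip_i(g)\Lip_j(h)\Cov(Y_i,Y_j).
\]
\end{lemma}

\begin{lemma}[Chen et al.\ (2011), Lemmas 2.3 and 2.4]\label{A2}
Let $g$ be the bounded solution of $g'(w)-wg(w)=\psi(w)-E\psi(\mathcal N)$.

\noindent{\rm(a)} If $\psi(w)=I(w\le x)$, then $wg(w)$ is increasing with oscillation at most $1$. Hence $g'$, as given by the equation, is left continuous with total variation at most $2$.

\noindent{\rm(b)} If $\psi$ is $1$-Lipschitz, then $\|g'\|_\infty\le1$ and $\|g''\|_\infty\le2$.
\end{lemma}

\begin{lemma}[Newman and Wright (1981), (12)]\label{A3}
Let $S_1,\dots,S_m$ be the partial sums of centered, square integrable, associated variables, and let $s^2=ES_m^2$. For $\lambda>0$,
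\[
P\Big(\max_{k\le m}|S_k|\ge\lambda s\Big)\le2P\big(|S_m|\ge(\lambda-\sqrt2)s\big).
\]
\end{lemma}

\begin{lemma}[Hardy--Littlewood; Rudin (1987), Theorem 7.4]\label{A4}
If $\mu$ is a finite Borel measure on $\mathbb R$, then $\sup_{h>0}\mu([p-h,p+h])/h<\infty$ for almost every $p$.
\end{lemma}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Allaart, P. C. and Kawamura, K. (2011). The Takagi function: a survey. arXiv:1110.1691.

Birkel, T. (1988). On the convergence rate in the central limit theorem for associated processes. \emph{Ann. Probab.} 16, 1685--1698.

Bulinski, A. and Shashkin, A. (2007). \emph{Limit Theorems for Associated Random Fields and Related Systems}. World Scientific.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

Demichev, V. P. (2014). An optimal estimate for the covariance of indicator functions of associated random variables. \emph{Theory Probab. Appl.} 58, 675--683.

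Douge, L. (2020). A Berry-Esseen theorem for sample quantiles under association. arXiv:2006.09770.

Douge, L. (2022). The Bahadur representation of sample quantiles for associated sequences. arXiv:2206.05995.

Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.} 38, 1466--1474.

Fukuyama, K. (2008). The law of the iterated logarithm for discrepancies of $\{\theta^nx\}$. \emph{Acta Math. Hungar.} 118, 155--170.

Gamkrelidze, N. G. (1990). On a probabilistic properties of Takagi's function. \emph{J. Math. Kyoto Univ.} 30, 227--229.

Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. \emph{Ann. Appl. Probab.} 7, 935--952.

Jirak, M. (2020). A Berry-Esseen bound with (almost) sharp dependence conditions. arXiv:2008.07332.

Jirak, M. (2026). Optimal nonuniform Berry-Esseen bound with sharp weak dependence. arXiv:2612.00524.

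K\^ono, N. (1987). On generalized Takagi functions. \emph{Acta Math. Hungar.} 49, 315--324.

Lahiri, S. N. and Sun, S. (2009). A Berry--Esseen theorem for sample quantiles under weak dependence. \emph{Ann. Appl. Probab.} 19, 108--126.

Louhichi, S. (2002). Rates of convergence in the CLT for some weakly dependent random variables. \emph{Theory Probab. Appl.} 46, 297--315.

Newman, C. M. and Wright, A. L. (1981). An invariance principle for certain dependent sequences. \emph{Ann. Probab.} 9, 671--675.

Reiss, R.-D. (1974). On the accuracy of the normal approximation for quantiles. \emph{Ann. Probab.} 2, 741--744.

Rudin, W. (1987). \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} 25, 790--809.

Yu, H. (1993). A Glivenko--Cantelli lemma and weak convergence for empirical processes of associated sequences. \emph{Probab. Theory Related Fields} 95, 357--370.

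\endgroup
\end{document}
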